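\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\renewcommand{\v}[1]{\mathbf{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Steering stability limits the speed-up from monotone temporal feedback in Braitenberg vehicle 3a}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic Braitenberg vehicle 3a of Peque\~no-Zurro, Shaikh and Ra\~n\'o adds to each wheel speed a function $G$ of the rate of change of the stimulus at the opposite sensor. A linear $G$ is known to speed the vehicle up when it faces the source. This paper determines how much can be gained with any non-decreasing $G$ that is continuous, and smooth away from zero. We work in their model, with a parabolic stimulus and sensors more than half a wheelbase apart. We find in closed form the supremum of the speed-up over the standard vehicle that can be sustained up to the source on a linearly stable straight approach. A linear $G$ sustains only the factor $1$. If the sensors are one wheelbase apart and $q\ge1$ is the ratio of the principal curvatures of the stimulus, the supremum is $2$ for $q\le2$ and $2(\sqrt q+\sqrt{q-1})^2$ for $q\ge7/2$. In between, it is the smaller of the latter expression and $(10-2q)/(7-2q)$. Controllers tuned to the stimulus come arbitrarily close to this limit. For quadratic stimuli and an affine static connection we also prove, without linearising, that no such $G$ makes the trajectories around a straight approach converge uniformly faster than order $1/t$.
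\end{abstract}

\section{Introduction}

Braitenberg vehicle 3a \cite{braitenberg} seeks a source by slowing each wheel as the stimulus on the same side grows. Peque\~no-Zurro, Shaikh and Ra\~n\'o \cite{source} gave each wheel a second input, a function $G$ of the time derivative of the stimulus on the opposite side. They derived the closed-loop differential-algebraic equations for a general $G$ and analysed them for a linear one. Their vehicle outruns the standard one whenever it faces the source, and their eigenvalue analysis and simulations indicate better damping around the straight path. It is natural to ask how far this improvement can be taken. As we shall see, the effect of a linear $G$ fades near the source, where the vehicle spends most of its time. A non-linear $G$ can keep the vehicle fast, but it leaves less time for steering and it alters the steering itself. This paper resolves that trade-off exactly.

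The standard vehicle was modelled as a dynamical system in \cite{rano09}. Its conditional stability and its oscillations under parabolic stimuli were established in \cite{rano14}, and sensor noise was added in \cite{rano17,rano21}. More recently, the work in \cite{reinhardt} identified its trajectories with light rays and obtained exponential convergence when the wheel speeds are proportional to the distance to the target. That design needs a field with a conical tip. None of these works includes a derivative term.

Other source seekers use different control structures. The constant-speed unicycle of \cite{matveev} steers according to the time derivative of a single reading, while the constant-speed model of \cite{riman} compares two readings. The controller in \cite{li} measures both components of the gradient and converges globally in strictly concave, radially unbounded fields. We know of no earlier limit on the performance of the controller of \cite{source}, nor of an analysis of it for non-linear $G$.

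Our main contribution is the exact supremum of the speed-up that a non-decreasing $G$ can sustain on a linearly stable straight approach (Theorem~\ref{th:main}). It covers every anisotropy of a parabolic stimulus and every sensor spacing above half a wheelbase. We complement it with lower bounds for the non-linear motion under quadratic stimuli (Theorem~\ref{th:nonlinear}). Two of the tools are classical. One is the Riccati argument behind Kneser's non-oscillation criterion \cite{kneser}. The other is the stabilisation of a planar system by switching between unstable modes, one of which rotates the state \cite{xu,bacciotti}. Section~\ref{sec:limit} recalls the model and proves both theorems. Section~\ref{sec:examples} works out some controllers in closed form, including a different wiring that escapes the limit. Section~\ref{sec:conclusions} discusses what remains open.

\section{Speed limit of the dynamic vehicle 3a}
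\label{sec:limit}

The vehicle has position $\v{x}=[x,y]$, heading $\theta$, and body axes $\hat e=[\cos\theta,\sin\theta]$ and $\hat e_p=[-\sin\theta,\cos\theta]$. Its sensors read $S_{l,r}=S(\v{x}\pm\frac\delta2\hat e_p)$, and its wheels, a distance $d$ apart, have speeds
\begin{equation}
v_r=F(S_r)+G(\dot S_l),\qquad v_l=F(S_l)+G(\dot S_r).
\label{eq:wheels}
\end{equation}
We make the following assumptions throughout.
\begin{itemize}
\item The stimulus is parabolic, $S(\v{x})=\Phi(x^2+qy^2)$, with $q\ge1$, $\Phi$ smooth and $\Phi'<0$ on $[0,\infty)$.
\item $F$ is smooth, $F'<0$ and $F(S(\v{0}))=0$. We write $c=F'(S(\v{0}))\Phi'(0)>0$, so that $F(S)\sim c(x^2+qy^2)$ at the source.
\item The ratio $\rho=\delta/d$ exceeds $1/2$.
\item $G$ is \emph{admissible}: it is continuous and non-decreasing, smooth except possibly at $0$, and $G(0)=0$.
\end{itemize}
The standard vehicle is the case $G=0$.

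Let $g=\nabla S^T\hat e$, $w=\nabla S^T\hat e_p$ and $h=\hat e_p^THS\,\hat e$, where $HS$ is the Hessian. The model of \cite{source}, which is the expansion of (\ref{eq:wheels}) to first order in $\delta$, reads $\dot{\v{x}}=v\hat e$ with
\begin{align}
v&=F(S)+G(vg),\label{eq:v}\\
(1+\rho\beta)\dot\theta&=-\rho F'(S)w+\rho G'(vg)\,vh,\label{eq:theta}
\end{align}
where $\beta=gG'(vg)$.

A \emph{trajectory} has a continuous speed $v\ge0$ and a locally absolutely continuous heading. It satisfies (\ref{eq:v}), (\ref{eq:theta}) and $1+\rho\beta>0$ almost everywhere until it reaches the source, if it ever does, and it then stays there. Where $vg=0$, any non-negative number may stand for $G'(0)$.

\subsection{From the Straight Approach to a Planar Linear System}

A \emph{straight approach} is a trajectory with $y=\theta=0$ along which $r=-x$ decreases from some $r_0>0$ to $0$ and $\beta<1$. The last condition extends the restriction on the linear gain in \cite{source}. It lets us solve (\ref{eq:v}) locally for $v$, so the model is a smooth ordinary differential equation near the approach. \emph{Neighbouring} trajectories are those whose initial pose and speed are close to those of the approach.

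On the axis, write $f(r)=F(\Phi(r^2))$ and $s(r)=-2r\Phi'(r^2)$ for the values of $F(S)$ and $g$. The standard vehicle moves at speed $f$. We therefore define the local and the \emph{sustained speed-up} by
\[
\lambda=\frac vf\ge1,\qquad \lambda_*=\liminf_{r\to0}\lambda .
\]
As in \cite{source}, we assess stability by linearising around the straight line. We call the approach \emph{linearly stable} if every solution of the linearised equations for $(y,\theta)$ has $y\to0$ and $\theta$ bounded as $r\to0$. In other words, to first order a perturbed vehicle reaches the source with a bounded heading error.

Take $\tau=-\log r$ as the independent variable and put $\eta=y/x$. Primes denote $\tau$-derivatives, except on the fixed functions $F$, $G$ and $\Phi$. For our stimulus,
\begin{align*}
w&=2\Phi'\,(qy\cos\theta-x\sin\theta),\\
h&=2\Phi'\,(q-1)\sin\theta\cos\theta+\Phi''gw/\Phi'^2 .
\end{align*}
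To first order in $(\eta,\theta)$ these are $w=-s(\theta-q\eta)$ and
\[
h=-\frac sr\left[(q-1)\theta+O(r^2)(\theta-q\eta)\right].
\]
Also $-rF's=r\,df/dr=(2+O(r^2))f$ and $\dot\tau=v/r$. The linearised system for $\xi=[\eta,\theta]^T$ is thus
\begin{equation}
\xi'=N\xi,\qquad
N=\begin{bmatrix}1&-1\\ qA&-A-(q-1)B\end{bmatrix},
\label{eq:lin}
\end{equation}
with coefficients
\begin{equation}
B=\frac{\rho\beta}{1+\rho\beta},\qquad
A=\frac{2\rho}{\lambda}(1-B)+O(r^2).
\label{eq:AB}
\end{equation}
Since $G$ is non-decreasing, $0\le\beta<1$ and $0\le B<\rho/(1+\rho)$. The error $O(r^2)=O(e^{-2\tau})$ is integrable in $\tau$. In the linearised system $dy/dx=\theta$, so $y\to0$ implies $|\eta|\le\sup|\theta|$. Hence \emph{the approach is linearly stable if and only if all solutions of (\ref{eq:lin}) are bounded.}

The functions $\lambda$ and $\beta$ cannot be chosen independently. Put $n=-f'/f=2+O(r^2)$ and $j=-s'/s=1+O(r^2)$. Differentiating $\lambda f=f+G(s\lambda f)$ gives
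\begin{equation}
(1-\beta)\left[(n+j)\lambda-\lambda'\right]=j\lambda+n .
\label{eq:link}
\end{equation}
In particular, if $\lambda$ is constant and the $O(r^2)$ terms are dropped, then $\beta=2(\lambda-1)/(3\lambda)$ and the trace of $N$ equals
\begin{equation}
T(\lambda)=\frac{[3-2\rho(q-2)](\lambda-1)-3(2\rho-1)}{3\lambda+2\rho(\lambda-1)} .
\label{eq:T}
\end{equation}

\subsection{The largest stable speed-up}

Define
\[
\Lambda_1=\begin{cases}
2\rho, & 1\le q\le2,\\[2pt]
1+\dfrac{3(2\rho-1)}{3-2\rho(q-2)}, & 2<q<2+\frac{3}{2\rho},\\[6pt]
\infty, & q\ge2+\frac{3}{2\rho},
\end{cases}
\]
\[
\Lambda_2=2\rho\left(\sqrt q+\sqrt{q-1}\right)^2,\qquad
\Lambda=\min\{\Lambda_1,\Lambda_2\}.
\]

\begin{theorem}
\label{th:main}
Fix $S$, $F$ and $\rho>1/2$ as above.

(a) For every admissible $G$, every linearly stable straight approach has $\lambda_*\le\Lambda$.

(b) For every $\bar\lambda\in(1,\Lambda)$, some admissible $G$ has a linearly stable straight approach with $\lambda_*\ge\bar\lambda$. Moreover, all sufficiently close neighbouring trajectories of the non-linear model satisfy $|\v{x}(t)|\le1/(\bar\lambda ct)$ for all $t>0$.
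\end{theorem}

For comparison, the standard vehicle has $r(t)\sim1/(ct)$. The two thresholds correspond to two ways of failing. Above $\Lambda_1$ the damping is too weak, and the flow of (\ref{eq:lin}) expands areas. Above $\Lambda_2$ the steering is too weak for a vehicle moving parallel to the axis ever to come to point at the source. We prove (a) and (b) in the next two subsections. Both use the constant
\[
a_*=2\rho/\Lambda_2=\left(\sqrt q-\sqrt{q-1}\right)^2 .
\]

\subsection{Instability above the limit}

\emph{The threshold $\Lambda_2$.} For $q=1$ the thresholds coincide, so let $q>1$ and $\lambda_*>\Lambda_2$. By (\ref{eq:AB}), $A<a_*$ from some $\tau_1$ on. The ratio $p=\theta/\eta$ satisfies
\begin{equation}
p'=A(q-p)-(q-1)Bp-p(1-p).
\label{eq:riccati}
\end{equation}
The number $p_*=q-\sqrt{q(q-1)}$ lies in $(0,1)$ and satisfies $p_*(1-p_*)=a_*(q-p_*)$. At $p=p_*$ we therefore have
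\[
p'\le(A-a_*)(q-p_*)<0 .
\]
The solution with $\xi(\tau_1)=[1,0]^T$ thus keeps $p<p_*$, and $\eta'=(1-p)\eta\ge(1-p_*)\eta$. It is unbounded.

The same argument explains why we consider only the flatter axis of the stimulus. An approach along the steeper axis corresponds to $q<1$. Then (\ref{eq:riccati}) gives $p'=-q(1-q)(1-B)<0$ at $p=q$, so that approach is unstable for every admissible $G$.

\emph{The threshold $\Lambda_1$.} Let $\lambda_*>\Lambda_1$, and choose $\lambda_1>\Lambda_1$ and $\tau_1$ such that $\lambda\ge\lambda_1$ for $\tau\ge\tau_1$. By Liouville's formula, it suffices to show that $\int_{\tau_1}^{\tau}\tr N\to+\infty$. Put $a=2\rho/\lambda$. Since $\Lambda_1\ge2\rho$, we have $a\le2\rho/\lambda_1<1$, and
\begin{equation}
\tr N=1-a-(q-1-a)B+O(r^2).
\label{eq:trace}
\end{equation}
For $q\le2$ the main term of (\ref{eq:trace}) is
\[
(1-a)(1-B)+(2-q)B\ \ge\ \frac{1-2\rho/\lambda_1}{1+\rho}>0,
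\]
which settles this case.

For $2<q<2+3/(2\rho)$ the term in $B$ can outweigh $1-a$, and we must show that no variation of $\lambda$ makes it large enough on average. We have $B=b(1/(1-\beta))$, where
\[
b(\kappa)=\frac{\rho(\kappa-1)}{(1+\rho)\kappa-\rho},\qquad
\frac{db}{d\kappa}=\frac{\rho}{[(1+\rho)\kappa-\rho]^2}.
\]
The function $b$ is increasing and concave for $\kappa>\rho/(1+\rho)$. Since $1/(1-\beta)\ge1$, equation (\ref{eq:link}) gives
\[
\kappa:=\frac{3\lambda-\lambda'}{\lambda+2}=\frac{1+O(r^2)}{1-\beta}.
\]
The product $\kappa\,db/d\kappa$ is bounded once $\kappa$ is kept away from the pole of $b$, so $B=b(\kappa)+O(r^2)$. Now bound $b(\kappa)$ by its tangent at $\kappa_0=3\lambda/(\lambda+2)$, the value for constant $\lambda$. As $q-1-a>0$, equation (\ref{eq:trace}) yields
\begin{gather*}
\tr N\ge T(\lambda)+\psi(\lambda)\lambda'+O(r^2),\\
\psi(\lambda)=\frac{q-1-a}{\lambda+2}\,\frac{db}{d\kappa}(\kappa_0)>0 .
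\end{gather*}
By (\ref{eq:T}), $T$ is positive on $[\lambda_1,\infty)$ and has a positive limit at infinity, so its infimum there is positive. The second term has an integral bounded below, because
\[
\int_{\tau_1}^{\tau}\psi(\lambda)\lambda'\,d\tau
=\int_{\lambda(\tau_1)}^{\lambda(\tau)}\psi\,d\lambda
\ \ge\ -\int_{\lambda_1}^{\lambda(\tau_1)}\psi\,d\lambda .
\]
Hence $\int\tr N\to+\infty$, which completes the proof of (a).

\subsection{Controllers that approach the limit}

We design the speed profile first and then read off $G$.

\emph{From a profile to a controller.} Let $\lambda(\tau)$ be smooth and periodic, with
\begin{equation}
\lambda>1,\qquad \lambda'<2(\lambda-1).
\label{eq:profile}
\end{equation}
Put $z=s\lambda f$. For small $r$,
\begin{align*}
(\log z)'&=\lambda'/\lambda-n-j<-1/2,\\
[(\lambda-1)f]'&=f\,[\lambda'-n(\lambda-1)]<0 .
\end{align*}
So $G(z):=(\lambda-1)f$ defines a smooth increasing function of small $z>0$ that tends to $0$ with $z$. Extend it to an admissible function. Then $v=\lambda f$ solves (\ref{eq:v}) on the axis, and $\beta$ is bounded away from $1$ by (\ref{eq:link}). This is a straight approach for any small $r_0$.

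Its matrix is $N=N_\lambda+O(r^2)$, where the periodic matrix $N_\lambda$ is given by (\ref{eq:lin}) and (\ref{eq:AB}) without the error term and with
\begin{equation}
\beta=\frac{2(\lambda-1)-\lambda'}{3\lambda-\lambda'}\in(0,1).
\label{eq:beta}
\end{equation}

\emph{Staircase profiles.} Fix $\lambda_0\in(\bar\lambda,\Lambda)$ with $\lambda_0\ne2\rho$, and put $a=2\rho/\lambda_0$. Let $N_1$ be the matrix $N_\lambda$ for the constant profile $\lambda_0$, and let
\[
N_0=\begin{bmatrix}1&-1\\ qa&-a\end{bmatrix}.
\]
The matrix $N_0$ has the same speed-up but $B=0$. We claim that for any $L_0>0$ and $L_1\ge0$, the product
\[
M=e^{L_1N_1}e^{L_0N_0}
\]
is a limit of monodromy matrices of $\xi'=N_\lambda\xi$, for profiles $\lambda\ge\lambda_0$ satisfying (\ref{eq:profile}).

Given $\varepsilon\in(0,1)$, take a smooth sawtooth $\chi$ supported in $(0,L_0)$, with $0\le\chi\le\varepsilon$ and $\chi'\le1$, such that $\chi'=1$ on $[0,L_0]$ outside a set of measure at most $\varepsilon$. Set
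\[
\lambda=\lambda_0+2(1-\varepsilon)(\lambda_0-1)\chi
\]
on $[0,L_0+L_1]$ and extend it periodically. This profile satisfies (\ref{eq:profile}). Wherever $\chi'=1$, equation (\ref{eq:beta}) gives $\beta=O(\varepsilon)$. The matrices $N_\lambda$ are uniformly bounded, converge in $L^1[0,L_0]$ to $N_0$ as $\varepsilon\to0$, and equal $N_1$ on the rest of the period. The claim follows from Gronwall's inequality.

Over the sawtooth, $G$ is a smoothed staircase. The vehicle spends almost all of that stretch on nearly flat steps, where $G$ adds speed with little effect on steering.

\emph{Choice of the lengths.} There are three cases.

1) If $q>1$ and $\lambda_0<2\rho$, then $N_0$ has trace $1-a<0$ and determinant $a(q-1)>0$. With $L_0=1$ and $L_1=0$, the spectral radius of $M$ is less than $1$.

2) If $\lambda_0>2\rho$, then $q>2$. From $\lambda_0<\Lambda_1$ we get $\tr N_1=T(\lambda_0)<0$. From $\lambda_0<\Lambda_2$ we get $a_*<a<1$, so the discriminant of $N_0$ is
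\[
(1-a)^2-4a(q-1)=(a-a_*)(a-1/a_*)<0 .
\]
Let $\pm\Omega$, with $\Omega>0$, be the imaginary parts of its eigenvalues. Then $e^{\pi N_0/\Omega}$ is a negative multiple of the identity. By the intermediate value theorem, for each $L_1$ some $L_0\in[\pi/\Omega,2\pi/\Omega]$ gives $\tr M=0$. Both eigenvalues of $M$ then have modulus $\sqrt{\det M}$, and
\[
\det M=\exp\left[L_0(1-a)+L_1T(\lambda_0)\right]<1
\]
if $L_1$ is large enough.

In cases 1 and 2, $\xi'=N_\lambda\xi$ is uniformly exponentially stable for small $\varepsilon$. So is (\ref{eq:lin}), by Gronwall's inequality, because $N-N_\lambda$ is integrable.

3) If $q=1$, then $a>1$, and we take $L_0=1$ and $L_1=0$. Here $(\eta-\theta)'=(1-A)(\eta-\theta)$, and the periodic part of $A$ has mean greater than $1$ for small $\varepsilon$. Thus $\eta'=\eta-\theta$ decays exponentially and $\xi$ is bounded.

In all three cases the approach is linearly stable and $\lambda_*=\lambda_0$.

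\emph{Neighbouring trajectories.} Along the approach, $z$ is of order $r^3$ and $G$ is of order $r^2$. Each $\tau$-derivative of $\log z$ and of $\log G$ is bounded, and $(\log z)'<-1/2$. Hence $G^{(i)}(z)=O(z^{2/3-i})$ for every $i$. The rescaled functions $G_r(u)=r^{-2}G(r^3u)$ therefore have derivatives bounded uniformly in $r$ on compact sets of $u>0$.

Off the axis, keep $r=-x$ and write $v=r^2V$. Equation (\ref{eq:v}) becomes
\[
V=F(S)/r^2+G_r(Vg/r).
\]
The functions $F(S)/r^2$, $g/r$, $w/r$ and $h$ are smooth in $(r,\eta,\theta)$ up to $r=0$, and $1-\beta$ is bounded below by a positive constant on the axis. The implicit function theorem gives $V$ as a smooth function of $\xi$ near $0$, with a neighbourhood and derivative bounds independent of $\tau$. The exact equations of motion are
\[
\eta'=\eta-\tan\theta,\qquad
\theta'=\rho\,\frac{-F'w/(rV)+rG'(vg)\,h}{(1+\rho\beta)\cos\theta},
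\]
where $rG'(vg)$ is the derivative of $G_r$ at $Vg/r$. They have the form $\xi'=N\xi+O(|\xi|^2)$, uniformly in $\tau$.

For $q>1$ we apply Lyapunov's linearisation theorem: a bounded, uniformly exponentially stable linear part with such a remainder makes $\xi=0$ exponentially stable \cite[Ch.~4]{khalil}. For $q=1$, both $w$ and $h$ contain the factor $\zeta=\eta-\tan\theta$. Hence $\eta'=\zeta$ and $\zeta'=(1-A+O(|\xi|))\zeta$. As long as $\xi$ is small, $\zeta$ decays exponentially and $\eta$ changes by at most a constant times the initial $|\zeta|$.

In either case, $\xi$ stays as small as we wish if it starts close enough to $0$. Since $\lambda\ge\lambda_0>\bar\lambda$, we obtain $d|\v{x}|/dt\le-\bar\lambda c|\v{x}|^2$ when $r_0$ and the initial perturbation are small. Integrating this inequality completes the proof of Theorem~\ref{th:main}. \hfill$\square$

\subsection{Motion without a stability assumption}

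Theorem~\ref{th:main}(a) leaves two possible ways round the limit. A controller might move in short fast bursts, or it might accept an unstable straight line and let the vehicle converge along other paths. We now bound what these can achieve when $\Phi$ and $F$ are affine. Write $E=x^2+qy^2$, so that $F(S)=cE$. Equation (\ref{eq:theta}) becomes
\begin{align}
(1+\rho\beta)\dot\theta={}&-2\rho c\,(qy\cos\theta-x\sin\theta)\nonumber\\
&-\gamma\,(q-1)\sin\theta\cos\theta,
\label{eq:affine}
\end{align}
with $\gamma=2\rho|\Phi'|vG'(vg)\ge0$. We need only two further facts about $G$:
\begin{equation}
g>0\ \Rightarrow\ \beta\ge0,\qquad g\le0\ \Rightarrow\ v\le cE .
\label{eq:signs}
\end{equation}

\begin{theorem}
\label{th:nonlinear}
Let $\Phi$ and $F$ be affine, $\rho>1/2$ and $G$ admissible.

(a) Let $q=1$. Consider a trajectory defined for all $t\ge0$ whose initial forward ray is at distance $\ell_0>0$ from the source. Then for all $t\ge0$,
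\[
\int_0^t|\v{x}|\,dt\ \ge\ \frac{\log(1+2\rho c\ell_0t)}{2\rho c}.
\]
In particular, $\limsup_{t\to\infty}ct|\v{x}(t)|\ge1/(2\rho)=1/\Lambda$.

(b) Let $q\ge1$ and $K=4\rho(2q-1)$. Suppose that, for some $m$ and $t_1$, all sufficiently close neighbouring trajectories of a straight approach continue for all time and satisfy $ct|\v{x}(t)|\le m$ for $t\ge t_1$. Then $m\ge1/K$.
\end{theorem}

By Theorem~\ref{th:main}(b), the constant $1/(2\rho)$ in (a) is the best possible. Since $K=(1+a_*^2)\Lambda_2$, the constant in (b) is within a factor $1+a_*^2$ of the best possible whenever $\Lambda=\Lambda_2$. For $\delta=d$ and $q\ge7/2$, this gap is below one per cent.

For the proof, rescale time so that $c=1$, and let $D=\v{x}^T\hat e_p=y\cos\theta-x\sin\theta$. Its derivative is $\dot D=-\dot\theta\,\v{x}^T\hat e$, whatever the forward speed. Differential inequalities below hold almost everywhere.

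\emph{Proof of (a).} The distance $\ell$ from the source to the forward ray equals $|D|$ when $g>0$ and $|\v{x}|$ when $g\le0$. In the first case (\ref{eq:affine}) and (\ref{eq:signs}) give $|\dot\theta|\le2\rho|D|$. In the second case $\dot\ell\ge0$. Thus $\dot\ell\ge-2\rho|\v{x}|\ell$ throughout. With $I=2\rho\int_0^t|\v{x}|\,dt$, we get $|\v{x}|\ge\ell\ge\ell_0e^{-I}$. Hence $d(e^I)/dt\ge2\rho\ell_0$, and (a) follows.

\emph{Proof of (b).} We first show that a trajectory with $x(0)<0$, $y(0)>0$ and $\theta(0)=0$ satisfies
\begin{equation}
Kt\,|\v{x}(t)|\ge1\quad\text{for some }t>0 .
\label{eq:miss}
\end{equation}
Suppose instead that $Kt|\v{x}(t)|<1$ for all $t$. On the set
\[
R=\{y>0,\ -\pi/2<\theta\le0,\ D>0\}
\]
define $u_1=|\sin\theta|/D$ and $u_2=x/E$. These are the reciprocals of the intercepts with the $x$ axis of the heading line and of the tangent to the level curve. We have
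\[
u_2-u_1=\frac{y\,(x\cos\theta+qy\sin\theta)}{ED},
\]
which has the sign of $-g$. So the locally Lipschitz function $u=\max\{u_1,u_2\}$ equals $u_1$ when $g>0$ and $u_2$ when $g\le0$. Initially $u=0$. Let $[0,t_*)$ be the maximal interval on which the pose lies in $R$ and $u|\v{x}|<1$. On this interval,
\begin{gather}
y=D(\cos\theta-u_1\v{x}^T\hat e)\le2D,\label{eq:yD}\\
qy\cos\theta-x\sin\theta=D[q-(q-1)xu_1]\le(2q-1)D.\nonumber
\end{gather}

When $g>0$, the last term of (\ref{eq:affine}) is non-negative and $\beta\ge0$. Therefore $-\dot\theta\le2\rho(2q-1)D$, and
\[
\dot u=-\dot\theta\,y/D^2\le K .
\]
When $g\le0$, we have $x\ge0$, $\dot E\ge0$ and $v\le E$, so $\dot u\le v/E\le1<K$. Hence $u\le Kt$ on $[0,t_*)$.

Suppose that $t_*$ is finite. Then $u|\v{x}|\le Kt|\v{x}|\le1-\varepsilon$ on $[0,t_*)$ for some $\varepsilon>0$. Since $y\cos\theta=D(1-xu_1)$, we get
\[
|\tan\theta|=\frac{u_1y}{1-xu_1}\le\frac{Kt_*}{\varepsilon}\,y .
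\]
Now $\dot y=\dot x\tan\theta$, and $x$ is increasing and bounded. So $y$ stays away from $0$, $\theta$ stays away from $-\pi/2$, and $D$ stays away from $0$ by (\ref{eq:yD}). Nor can $\theta$ become positive, because (\ref{eq:affine}) gives $\dot\theta<0$ when $y>0$ and $\theta$ is small and positive. This contradicts maximality, so $t_*=\infty$.

It follows that $x$ increases for all time. As $\v{x}\to\v{0}$, we have $x\le0$ throughout and $y\to0$. But
\[
\frac{d}{dt}\left(\frac xy+\log y\right)=\frac{vD}{y^2}(1-u_1y)\ge0,
\]
whereas $x/y+\log y\le\log y\to-\infty$. This proves (\ref{eq:miss}).

The time in (\ref{eq:miss}) is large if the vehicle starts near the source. Indeed, $E$ increases only when $g<0$, and then $v\le E$. Hence $\dot E\le2\sqrt q\,E^{3/2}$, so $E(t)^{-1/2}\ge E(0)^{-1/2}-\sqrt q\,t$. At the time in (\ref{eq:miss}) we also have $E(t)^{-1/2}\le Kt$. Therefore $t\ge E(0)^{-1/2}/(K+\sqrt q)$.

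Finally, choose a small $r$ and then a much smaller $y>0$. Integrating backwards from the pose $(-r,y,0)$ alongside the straight approach gives a neighbouring trajectory that passes through this pose at some time $t_0\ge0$. By the above, if $r$ is small enough there is a $t>\max\{t_0,t_1\}$ with $K(t-t_0)|\v{x}(t)|\ge1$. Hence $m\ge1/K$. \hfill$\square$

\section{Examples}
\label{sec:examples}

This section illustrates the results with controllers that can be analysed in closed form. In all of them $\Phi$ and $F$ are affine, so the $O(r^2)$ terms vanish.

\subsection{Linear and power-law feedback}

The linear controller $G(z)=\alpha z$ of \cite{source} has $\lambda=1/(1-\alpha s)$, and so $\lambda_*=1$. Its travel time from $r_0$ to $r$ is
\[
\frac1c\left(\frac1r-\frac1{r_0}\right)-\frac{2\alpha}{|F'|}\log\frac{r_0}{r}.
\]
It saves a logarithmic amount from a time of order $1/r$. Since $\beta=\alpha s\to0$, its matrix $N$ tends to that of the standard vehicle, so the extra damping also fades. The limiting trace is $1-2\rho$, which is the reason for assuming $\rho>1/2$.

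The power law $G(z)=\mu z^{2/3}$ for $z\ge0$ gives a constant speed-up $\lambda$, determined by $\lambda-1=\mu c^{-1/3}(2|\Phi'|\lambda)^{2/3}$. Its matrix $N$ has trace $T(\lambda)$ and determinant
\[
(q-1)(A-B)=\frac{2\rho(q-1)(4-\lambda)}{3\lambda+2\rho(\lambda-1)}.
\]
Table~\ref{tab} compares the resulting limits with $\Lambda$ for $\delta=d$. For $2\le q\le3$ this simple family already has the optimal supremum. For $q<2$ and for $q>3$ the staircase controllers do better.

\begin{table}[h]
\caption{Supremum of the linearly stable speed-up for $\delta=d$}
\label{tab}
\centering
\begin{tabular}{lccccc}
\hline
$q$ & $1$ & $2$ & $3$ & $13/4$ & $4$\\
\hline
Linear $G$ & $1$ & $1$ & $1$ & $1$ & $1$\\
$G=\mu z^{2/3}$ & $8/5$ & $2$ & $4$ & $4$ & $4$\\
All admissible $G$ & $2$ & $2$ & $4$ & $7$ & $14+8\sqrt3$\\
\hline
\end{tabular}
\end{table}

\subsection{Finite distance between the sensors}

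Our results concern distances much smaller than $\delta$, so one might suspect that the value of $\Lambda$ is produced by the Taylor expansion. Consider therefore the exact equations (\ref{eq:wheels}), with $F$ shifted to vanish at $S(0,\delta/2)$ so that the vehicle still stops at the source. For a quadratic stimulus,
\[
S_{l,r}=S\pm\frac\delta2w+\frac{\delta^2}{4}\Phi'\left[q-(q-1)\sin^2\theta\right].
\]
The shift absorbs the constant term, the term in $\sin^2\theta$ is of second order, and $\dot w=vh-\dot\theta g$. The straight approaches and their linearisation (\ref{eq:lin}) are thus unchanged. The supremum of the linearly stable speed-up is $\Lambda$ for this exact model too.

\subsection{A wiring that escapes the limit}

The limit depends on the contralateral connection in (\ref{eq:wheels}). Let $q=1$, and replace that connection by
\[
v_r=F(S_r)+\nu G(\dot S_r)+(1-\nu)G(\dot S_l)
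\]
and its mirror image, with $\nu=\frac12+\frac1\rho$ and $G(z)=\mu\sqrt z$ for $z\ge0$, where $\mu>0$. To first order in $\delta$, equation (\ref{eq:v}) is unchanged, while the terms containing $G'$ in (\ref{eq:theta}) are multiplied by $1-2\nu=-2/\rho$.

Here $h=0$, and while $g>0$ we have $1-2\beta=1-G/v=F/v$. The curvature of the path is then $\dot\theta/v=-\rho F'w/F$, which is that of the standard vehicle. Along these paths $|D|$ is proportional to $|\v{x}|^{2\rho}$. The angle $\varphi$ between the heading and the direction to the source has $\sin\varphi=|D|/|\v{x}|$, so it never exceeds an initial value $\varphi_0<\pi/2$. Since $v\ge\mu\sqrt{vg}$ gives $v\ge\mu^2g$, we obtain
\[
\frac{d|\v{x}|}{dt}\le-2\mu^2|\Phi'|\cos^2\varphi_0\,|\v{x}| .
\]
In the first-order model, this vehicle converges exponentially from every pose with $\varphi_0<\pi/2$.

\section{Conclusions and Future Work}
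\label{sec:conclusions}

For parabolic stimuli and $\delta>d/2$, we have determined how much speed a monotone contralateral derivative term can sustain on a linearly stable straight approach. The answer is a finite factor that depends only on the sensor spacing relative to the wheelbase and on the anisotropy of the stimulus. A linear term realises none of this gain in the limit. Anisotropy makes the vehicle oscillate, but it also raises the limit, from $2\delta/d$ for nearly circular stimuli to about $8q\delta/d$ for very elongated ones.

The exact value $\Lambda$ refers to the sustained speed-up and to the linearised stability criterion. Without that criterion, and for affine $\Phi$ and $F$, Theorem~\ref{th:nonlinear} gives the optimal order $1/t$ of uniform convergence for every $q$, but the exact constant only for $q=1$. The constant for other $q$ remains open. The near-optimal controllers are also tuned to the stimulus, and they assume noiseless derivatives. A natural next question is how much of $\Lambda$ survives in the stochastic models of \cite{rano17,rano21}.

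\end{document}
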